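\documentclass[12pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Def}{Definition}

\newcommand{\qed}{\hfill{$\rule{6pt}{6pt}$}}
\newenvironment{proof}{\noindent{\bf Proof}:}{\qed\medskip}

\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\bra}[1]{\langle #1 |}
\newcommand{\qip}[2]{\langle #1 | #2 \rangle}
\newcommand{\proj}[1]{\ket{#1}\bra{#1}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Quantum advantage without discord from two fair dice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the zero-sum game in which one player bets that two $n$-sided
dice agree and the other bets that they differ. The players share a
symmetric zero-discord state whose measurement in the computational
basis is a correlated equilibrium. Wei and Zhang showed that a quantum
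player can gain against a classical opponent who follows this
equilibrium when $n=3$, but not when $n=2$. We give a simpler proof. To
obtain the advantage, we roll two fair dice and hide one bit about each
die in a phase held by the other player. This gives a gain of $2/n$ on
either side of the bet for every $n\ge3$, without any matrix
calculation. The impossibility results and the upper bound of Wei and
Zhang all follow in a few lines, with no need to find an optimal
strategy.
\end{abstract}

\section{Introduction}

Quantum advantage is commonly attributed to entanglement or, when there
is none, to discord \cite{OZ01,DSC08}. Games between a quantum player
and a classical player offer a clean test of this view. Their study goes
back to Meyer \cite{Mey99}, and we work in the strategic-form model of
Zhang \cite{Zha12}. In that model, matching pennies admits a quantum
advantage on an entangled state, and also on a separable state with
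positive discord \cite{ZWC+12}. The general criterion for a player to
have a profitable quantum deviation is given in \cite{WZ13}. More
recently, separable states were shown to create new equilibria in
Bayesian games \cite{WSW26}. Our subject is a question raised and
answered by Wei and Zhang \cite{WZ15}.

\begin{quote}
\emph{Can a quantum player profit from a classical equilibrium carried
by a symmetric state that has no discord?}
\end{quote}

They consider the dice game with payoff matrices
\begin{equation}\label{eq:dice}
U_1=nI-J \qquad\text{and}\qquad U_2=-U_1,
\end{equation}
where $n\ge2$ and $J$ is the all-one matrix. Their main result is that
the answer for this game is no when $n=2$ and yes when $n=3$, with a gain
of $2/3$. They refine it using the matrix $M$ of squared overlaps between
the computational basis and the local eigenbasis of the state. There is
no gain if $M$ is invertible, and for $n=3$ they bound the gain when $M$
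has rank two. We reprove all of these statements from the definitions.
The proof in \cite{WZ15} is the only earlier one we know of, and ours is
simpler in two respects.

\paragraph{The advantage}
In \cite{WZ15} the state is given by a table of probabilities. The
equilibrium property is left to a matrix calculation, and the payoff is
computed from the conditional states. We generate the state from two
independent fair dice, so that symmetry, zero discord and the equilibrium
property can be read off from the construction. The gain comes from a
single bit of information about the opponent's die. The argument
(Theorem~\ref{thm:example}) uses no lemma, and it covers all $n\ge3$ and
both payoff matrices at once.

\paragraph{The limits}
In \cite{WZ15} these rest on a description of the quantum player's
optimal strategy. For the upper bound, the maximizers are then located
using dependencies among both the rows and the columns of $M$. We skip
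these steps. The payoff of \emph{every} strategy is one trace
(Lemma~\ref{lem:trace}). It vanishes if $M$ is invertible
(Theorem~\ref{thm:none}), and it is a difference of two averages if $M$
has rank $n-1$ (Theorem~\ref{thm:opt}).

\medskip
Several ingredients are borrowed. For $n=3$ our state is exactly that of
\cite{WZ15}; what is new is its description and analysis. Hiding a bit in
the choice between $\ket{+}$ and $\ket{-}$ is Wiesner's conjugate coding
\cite{Wie83}, which also underlies the examples in \cite{ZWC+12}. The
identity $MD=0$ below is a variant of one in the proof of
\cite[Theorem~3]{WZ15}, and bounding the coefficients of a kernel vector
by nonnegativity is an idea from the proof of \cite[Theorem~6]{WZ15}.

\section{Preliminaries}

Actions and indices range over $\{0,\dots,n-1\}$, and
$\ket{\pm}=(\ket0\pm\ket1)/\sqrt2$.

\begin{Def}[\cite{Aum74}]
A distribution $q$ on pairs of actions is a \emph{correlated equilibrium}
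if, for all $k,k'$ and all $l,l'$,
\[
\sum_{j} q(k,j)\big(U_1(k,j)-U_1(k',j)\big)\ge0
\quad\text{and}\quad
\sum_{i} q(i,l)\big(U_2(i,l)-U_2(i,l')\big)\ge0 .
\]
\end{Def}

In the game \eqref{eq:dice}, every action has expected payoff $0$ against
a fair die. Hence the uniform distribution is a correlated equilibrium,
with payoff $0$ for both players.

A state $\rho$ on $\mathbb{C}^n\otimes\mathbb{C}^n$ is \emph{symmetric}
if it is invariant under exchanging the two systems. It has \emph{zero
discord} if it is invariant under measuring the first system in some
orthonormal basis $\{\ket{\psi_i}\}$ and forgetting the outcome
\cite{OZ01,DVB10}. A state with both properties is also invariant under
the same measurement of the second system, so
\begin{equation}\label{eq:rho}
\rho=\sum_{i,j}p(i,j)\,\proj{\psi_i}\otimes\proj{\psi_j}
\end{equation}
for a probability distribution $p$. Conversely, every state of this form
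has zero discord. We think of a referee who draws \emph{labels} $(i,j)$
from $p$ and hands out $\ket{\psi_i}$ and $\ket{\psi_j}$. Fix such a
representation and put
\[
M(k,i)=|\qip{k}{\psi_i}|^2 .
\]
Every row and every column of $M$ sums to $1$.

\begin{Def}
A state is \emph{fair} if it is symmetric, has zero discord, and yields a
correlated equilibrium of the game \eqref{eq:dice} when both systems are
measured in the computational basis.
\end{Def}

The rules are those of \cite{WZ15}. Player 2 is classical. He chooses one
of the two systems and one of the two payoff matrices, and by symmetry we
may assume that he takes the second system. He then follows the
equilibrium: he measures in the computational basis and plays the outcome
$L$. Player 1 is quantum, and obtains her action $K$ from an arbitrary
measurement (POVM) $\{E_k\}$ of her system. Her expected payoff is
\[
\pm\big(n\Pr[K=L]-1\big),
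\]
with the plus sign if she holds $U_1$ and the minus sign if she holds
$U_2$. Her \emph{quantum advantage} $QA$ is the largest amount by which
this can exceed her equilibrium payoff, which is $0$ by
Lemma~\ref{lem:ce} below.

\section{The dice game without discord}

We begin with two observations that are needed only for the upper bounds.
The first is \cite[Lemma~1]{WZ15}.

\begin{Lem}\label{lem:ce}
Every correlated equilibrium of the game \eqref{eq:dice} is uniform.
\end{Lem}
\begin{proof}
The equilibrium conditions read $q(l,l)\le q(k,l)\le q(k,k)$ for all
$k,l$ (reversed if the players trade payoff matrices). Exchanging $k$ and
$l$ forces equality throughout.
\end{proof}

For a fair state, define the matrix $D$ by
\[
\Pr[\text{Player 1 has label $i$, and } L=l]=\frac{1+D(i,l)}{n^2}.
\]
In particular $D(i,l)\ge-1$. For a strategy $\{E_k\}$, let
$T(k,i)=\bra{\psi_i}E_k\ket{\psi_i}$ be the probability of playing $k$ on
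label $i$. Every column of $T$ sums to $1$.

\begin{Lem}\label{lem:trace}
For a fair state, $MD=0$, and the expected payoff of Player 1 is
$\pm\tr(TD)/n$.
\end{Lem}
\begin{proof}
Given her label, $K$ is independent of $L$, so
\[
n^2\Pr[K=k,\,L=l]=\sum_i T(k,i)+(TD)(k,l).
\]
Summing over $k=l$ gives $n^2\Pr[K=L]=n+\tr(TD)$, which is the payoff
formula. If she measures in the computational basis, then $T=M$, the sum
on the right is $1$, and the left side is $1$ by Lemma~\ref{lem:ce}. Thus
$MD=0$.
\end{proof}

\subsection{Case 1: $M$ has rank $n$ or rank $1$}

\begin{Thm}\label{thm:none}
If $\rho$ is fair and $M$ has rank $n$ or $1$, then $QA=0$ for either
payoff matrix.
\end{Thm}
\begin{proof}
If $M$ has rank $n$, then $D=0$, and every strategy has payoff $0$ by
Lemma~\ref{lem:trace}. If $M$ has rank $1$, its row and column sums force
$M=J/n$. Then $L$ is a fair die whatever the labels are, so it is
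independent of $K$, and every strategy again has payoff $0$.
\end{proof}

As a function of the basis, $\det M$ is real-analytic on the connected
group $U(n)$ and equals $1$ at the identity. Its zero set therefore has
measure zero, which gives the first corollary.

\begin{Cor}
For almost every basis $\{\ket{\psi_i}\}$, in the sense of Haar measure,
all fair states of the form \eqref{eq:rho} have $QA=0$.
\end{Cor}

When $n=2$, the ranks $1$ and $n$ are the only possible ones.

\begin{Cor}
For $n=2$, every fair state has $QA=0$.\footnote{Like
\cite[Corollary~5]{WZ15}, this concerns the game \eqref{eq:dice}. It does
not hold for all $2\times2$ games. If both payoff matrices are $I$,
$p(0,0)=p(1,1)=1/2$ and $M(0,0)=3/4$, then the computational basis gives
a correlated equilibrium with payoff $5/8$, while playing one's label
earns $3/4$.}
\end{Cor}

\subsection{Case 2: $M$ has intermediate rank}

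From $n=3$ on, other ranks occur, and an advantage becomes possible.

\begin{Thm}\label{thm:example}
For every $n\ge3$ there is a fair state on which the quantum player can
obtain expected payoff $2/n$, whichever system and payoff matrix the
classical player chooses.
\end{Thm}
\begin{proof}
Call the faces $0,1$ \emph{low} and the other faces \emph{high}. Roll two
independent fair dice $s$ and $t$. Give $\ket{\phi_{s,t}}$ to Player 1
and $\ket{\phi_{t,s}}$ to Player 2, where
\[
\ket{\phi_{s,t}}=
\begin{cases}
\ket{s} & \text{if $s$ is high},\\
\ket{+} & \text{if $s$ is low and $t$ is low},\\
\ket{-} & \text{if $s$ is low and $t$ is high}.
\end{cases}
\]

\emph{The state is fair.} It is symmetric by construction. It has zero
discord because every vector handed out belongs to the orthonormal basis
$\ket+,\ket-,\ket2,\dots,\ket{n-1}$. A measurement in the computational
basis returns the player's own die if it is high, and re-rolls it among
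the low faces if it is low, regardless of the other die. So the two
outcomes are independent fair dice, which is a correlated equilibrium.
For the same reason $L$ is a fair die independent of $s$, and $L$ is low
exactly when $t$ is.

\emph{The quantum player gains.} She measures in the basis above. If $s$
is high she plays $s$, and earns $0$ on average. If $s$ is low, which has
probability $2/n$, the sign tells her whether $L$ is low or high. Holding
$U_1$, she plays $0$ if $L$ is low and $2$ if it is high. She then
matches exactly when $L\in\{0,2\}$, and earns $n\cdot\frac2n-1=1$ on
average. Holding $U_2$, she makes the opposite choice, never matches, and
earns $1$. In both cases her expected payoff is $2/n$.
\end{proof}

For $n=3$, the pairs $(+,+)$, $(-,2)$, $(2,-)$, $(2,2)$ are handed out
with probabilities $\frac49,\frac29,\frac29,\frac19$. This is the state
of \cite{WZ15}, with its gain of $2/3$.

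\subsection{Optimality}

Since the columns of $M$ sum to $1$, the entries of any vector in its
kernel sum to $0$. A nonzero kernel vector can therefore be scaled so
that its positive entries sum to $1$ and its negative entries sum to
$-1$. We call such a vector \emph{normalized}.

\begin{Thm}\label{thm:opt}
Let $\rho$ be fair, let $M$ have rank $n-1$, and let $v$ be a normalized
kernel vector of $M$, with largest entry $a$ and smallest entry $-b$.
Then, for either payoff matrix,
\[
QA\le\frac1n\Big(\frac1a+\frac1b\Big).
\]
\end{Thm}
\begin{proof}
Since $MD=0$, we have $D(i,l)=v_ic_l$ for some real numbers $c_l$. Since
$D(i,l)\ge-1$, every $c_l$ lies in $[-1/a,1/b]$, and hence so does every
average $w_i=\sum_l T(l,i)c_l$. Now $\tr(TD)=\sum_i v_iw_i$ is a
difference of two averages of the $w_i$, because $v$ is normalized. Thus
$|\tr(TD)|\le1/a+1/b$, and Lemma~\ref{lem:trace} gives the bound.
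\end{proof}

For $n=3$ and rank two, order the columns of $M$ so that
$M^0=xM^1+(1-x)M^2$ with $0\le x\le1$. Then $v=(1,-x,-(1-x))$, and we
obtain
\[
QA\le\frac13+\frac1{3\max\{x,1-x\}},
\]
which is \cite[Theorem~6]{WZ15}.\footnote{The derivation in the arXiv
version of \cite{WZ15} passes through $M\bar P=0$, where
$\bar P=[p(i,j)-\frac19]_{ij}$. That identity fails for the state above,
as the last row of $M\bar P$ is $(-1,1,0)/9$. The valid identity is
$MD=0$, where $D=9\bar PM^T$, and the stated bound is correct.}

For the basis in Theorem~\ref{thm:example}, $M$ has rank $n-1$ and
$v=(1,-1,0,\dots,0)$, so the bound is $2/n$. Hence, for every $n\ge3$,
our state is optimal among the fair states with that basis.

\section{Conclusion}

The advantage without discord has an elementary cause. Two levels are
needed to carry a phase, and a third level gives the phase something to
report, namely whether the opponent lies in the first two. The
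computational basis cannot see this report, but a quantum player can.

The same idea bears on the questions at the end of \cite{WZ15}, about the
largest gain without entanglement or discord in zero-sum games with
payoffs in $[-1,1]$. Let an action be a pair of bits, and let the payoffs
be $\pm1$ according to whether the players' first bits agree. Toss fair
coins $s,t$ and hand out $\ket{s}\otimes H\ket{t}$ and
$\ket{t}\otimes H\ket{s}$, where $H$ is the Hadamard gate. This state is
symmetric and has zero discord. Measured in the computational basis it
gives the uniform distribution, a correlated equilibrium with payoff $0$.
A quantum player reads her opponent's first bit from her second qubit and
always wins, on either side of the bet. So for swap-invariant states and
equilibria with payoff $0$, the largest gain is $1$. We do not address
the stricter version in which the state must be supported on the
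symmetric subspace.

\end{document}
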